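# How Lazy Must Better-Response Dynamics Be in Symmetric Coordination Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetric coordination game on a network of maximum degree $\Delta$, where at each step every node revises its strategy independently with probability $p$. Penna and Viennot proved fast convergence for $p<(1-\varepsilon)/\Delta$ and asked whether $1/\Delta$ is essentially the threshold. We show that, for large $\Delta$, the threshold lies above $1/\Delta$ by a factor that is unbounded but at most logarithmic. For $p\ge C\ln\Delta/\Delta$, there are $\Delta$-regular networks and starting configurations whose convergence time is exponential in the number of nodes. For $p\le(\ln\Delta)^\gamma/\Delta$ with any fixed $\gamma<1/3$, the expected time is at most $2m/p$ on every network with $m$ edges and maximum degree $\Delta$. We also determine the fixed intervals $[a,b]\subseteq(0,1]$ from which probabilities can be chosen, adaptively and node by node, to obtain polynomial expected time on all networks. They are exactly those with $a\le 1/2$ and $b=1$.

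## 1 Introduction

In many distributed systems, each participant keeps adopting whichever option is best given the current choices of the others. A basic example is a network whose nodes choose between two colors and want to agree with as many neighbors as possible. If the nodes move one at a time, each move lowers the number of disagreeing edges, and the system soon reaches a pure Nash *equilibrium*.

Simultaneous moves can undo each other: two neighbors who disagree may both switch and disagree again. Penna and Viennot [10] analyzed a simple remedy, which is to make the nodes *lazy*. At every step each node becomes active independently with probability $p$, and only active nodes respond. They proved that if $p<(1-\varepsilon)/\Delta$, the expected convergence time is $O(m_0/(\varepsilon p))$, where $m_0$ is the initial number of disagreeing edges. They also proved a lower bound of $e^{\Omega(p^3n)}$ on complete bipartite graphs with $n$ nodes. That bound is informative only for $p\gg\Delta^{-1/3}$.

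They asked whether, for every $\alpha<1$, probabilities $p\simeq\Delta^{-\alpha}$ give superpolynomial convergence time on some networks of maximum degree $\Delta$. Their model also allows probabilities that vary with the node and with time. This raises a second question: can a careful choice of probabilities make laziness unnecessary?

### 1.1 Our Contribution

We answer both questions for the symmetric coordination game. All bounds concern worst-case networks and starting configurations.

The answer to the question of [10] is yes. For large $\Delta$ and every $p\ge C\ln\Delta/\Delta$, we construct arbitrarily large $\Delta$-regular networks on which convergence takes more than $e^{n/\Delta^7}$ steps with high probability (Theorem 2 and Corollary 1). The examples carry a sparse pulse that travels around a long ring. The pulse survives even if the probabilities are chosen by a controller who sees the entire history, provided they stay within a constant factor of each other and are bounded away from $1$. In that case $C$ depends on these two bounds.

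The logarithm cannot be replaced by a constant. For every fixed $\gamma<1/3$ and large $\Delta$, any $p\le(\ln\Delta)^\gamma/\Delta$ gives expected time at most $2m_0/p$ (Theorem 1). Let $p^*(\Delta)$ be the infimum of the values $p$ for which the worst-case expected time on networks of maximum degree $\Delta$ is not polynomially bounded in $n$. The two results give
$$
\frac{(\ln\Delta)^{1/3-o(1)}}{\Delta}\;\le\;p^*(\Delta)\;\le\;\frac{C\ln\Delta}{\Delta}.
$$
We do not determine the exact power of the logarithm.

Finally, fix $0<a\le b\le1$ and let a controller choose all probabilities in $[a,b]$. Polynomial expected time on all networks is possible if and only if $a\le1/2$ and $b=1$ (Theorem 3 and Corollary 2). For instance, the two values $1/2$ and $1$ suffice for all degrees, given a common clock, knowledge of the size of the network, and probabilities that depend on a node's own color. In contrast, the whole interval $[0.001,\,0.999]$ fails on some networks of constant degree, whatever the controller does.

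### 1.2 Related Work

The closest work is [10], from which we take the model and the one-step estimate of the potential. To our knowledge, its two bounds were the best available on this threshold. Earlier, Hoefer and Suri [9] proved polynomial convergence of a concurrent protocol for symmetric $2\times2$ games on networks that needs no global knowledge. Coucheney et al. [2] studied which revision protocols guarantee eventual convergence in potential games.

In cellular automata, independent activation is known as $\alpha$-asynchronism [3]. Rouquier, Regnault and Thierry [11] used directed percolation to show that the minority rule on the infinite line can stay active forever when the activation probability is close to $1$. Their rule corresponds to a majority rule that switches on ties, whereas here nodes keep their color on ties.

When all nodes are always active, the dynamics reach a cycle of length at most two [6] within $O(m)$ steps [7]. This can take a nearly quadratic number of steps [4]. We use the results of [6,7] in Section 5.

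Several ingredients of our proofs are familiar from other settings. The pulse resembles the synfire chains of neuroscience [1]. We obtain inhibition from two copies of opposite colors, as in the dual-rail simulation of negation by monotone circuits [5]. The layers are joined by standard random samplers [12]. The upper bound uses the device, common in percolation [8], of modifying a random configuration and counting preimages.

## 2 Model (Coordination Games and Schedules)

**The game.** A network is a finite simple graph with node set $V$, $n$ nodes and $m$ edges. Each node is black or white, and we identify a configuration with its set $x\subseteq V$ of black nodes. Let $h_u(x)$ be the number of black neighbors of $u$ minus the number of white ones.

The *response* of $u$ is black if $h_u(x)>0$, white if $h_u(x)<0$, and its current color otherwise. With two colors, better and best responses coincide. A node is *unstable* if its response differs from its color, and an *equilibrium* is a configuration without unstable nodes. An edge is *conflicting* if its endpoints have different colors. The *potential* $P(x)$ is the number of conflicting edges.

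**Monotonicity.** Let $F(x)$ be the set of nodes whose response is black. A step with active set $A$ maps $x$ to $(x\setminus A)\cup(F(x)\cap A)$. Both $F$ and this map preserve inclusion of configurations. Step $t$ leads from $x^t$ to $x^{t+1}$, and the *convergence time* is the first $t$ for which $x^t$ is an equilibrium.

**Definition 1 (schedule).** An *$[a,b]$-schedule* is a possibly randomized rule that, before each step $t$, chooses numbers $p_u^t\in[a,b]$ from the network and the whole history. Given this choice and the history, the nodes become active independently, node $u$ with probability $p_u^t$. The *$p$-dynamics* is the case $a=b=p$.

**Definition 2 (slow interval).** The interval $[a,b]$ is *slow at degree $\Delta$* if there are $\Delta$-regular networks with arbitrarily large $n$, each with a starting configuration, such that under every $[a,b]$-schedule the convergence time exceeds $e^{n/\Delta^7}$ with probability at least $1-e^{-n/\Delta^7}$.

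**Tail bounds.** Let $X$ be a sum of $N$ independent $\{0,1\}$ variables, with mean $\mu$. For $0<\eta\le1$ and $\zeta>0$, the Chernoff and Hoeffding bounds state that
$$
\Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2},\qquad
\Pr[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3},\qquad
\Pr[|X-\mu|\ge\zeta N]\le2e^{-2\zeta^2N}.
$$

## 3 Fast Convergence Beyond the Inverse Degree

We first show that the probability can exceed $1/\Delta$ by an unbounded factor.

**Theorem 1.** *For every $\gamma\in(0,1/3)$ there is $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$ and $0<p\le(\ln\Delta)^\gamma/\Delta$. On every network of maximum degree at most $\Delta$, and from every configuration with $m_0$ conflicting edges, the expected convergence time of the $p$-dynamics is at most $2m_0/p$.*

**Proof Idea.** The potential can rise when a node with little to gain moves together with neighbors of the other color. We follow one unstable node for a short period. If its opposing neighbors move rarely, then with non-negligible probability they do not move at all, and the node stays unstable for a long time. If they move often, cancelling a few of their moves gives a comparably likely execution in which the node has much to gain. This will let us charge every increase of the potential to a larger decrease.

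**Episodes.** Throughout this section $\Delta$ is sufficiently large in terms of $\gamma$. Set
$$
\Gamma=(\ln\Delta)^\gamma,\quad R=\lceil128\,\Gamma\rceil,\quad M=\Big\lfloor\frac{\ln\Delta}{10}\Big\rfloor,\quad \tau=\lceil\Delta^{1/4}\rceil,\quad \ell=\Big\lceil\frac{2R^2\ln\ln\Delta}{p}\Big\rceil .
$$
Then $p\Delta\le\Gamma$ and $p\le1/R$. Since $p\ell=O(\Gamma^2\ln\ln\Delta)$ and $3\gamma<1$, we also have
$$
R^2\le p\ell\le\frac{M}{64\,\Gamma}.\tag{1}
$$

Let $d_u^t$ be the number of unstable neighbors of $u$ whose color differs from that of $u$ at time $t$. If $u$ is unstable at time $t$, put $g_u^t=|h_u(x^t)|\ge1$ and $q_u^t=p\,d_u^t$. Otherwise put $g_u^t=q_u^t=0$.

When a set $S$ of unstable nodes switches, the potential changes by at most $-\sum_{u\in S}g_u^t$ plus twice the number of conflicting edges inside $S$. As in [10], it follows that
$$
E[P(x^{t+1})-P(x^t)\mid x^t]\le-p\sum_u\,(g_u^t-q_u^t).\tag{2}
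$$

Fix a node $u$. A *trial* is a pair $(v,t)$ such that $v$ is counted in $d_u^t$. It is a *success* if $v$ is active at step $t$.

An *episode* of $u$ begins at a step at which $u$ is unstable. It ends with the step containing its $M$-th success, or after $\tau$ steps, whichever comes first. The first episode begins as early as possible, and each later one begins as early as possible after the previous one ends. The episodes of $u$ are therefore disjoint, and they cover all steps at which $u$ is unstable.

Summing over the steps of one episode, define
$$
G=\sum_t g_u^t,\qquad Q=\sum_t q_u^t,\qquad D=p\sum_t d_u^t .
$$
Theorem 1 follows from the next two lemmas. In both, expectations are conditional on the history at the start of the episode.

**Lemma 1.** $E[G]+E[D]\ge M/4$.

**Lemma 2.** $E[Q]\le2p\ell+\frac14E[G]$.

*Proof (of Theorem 1).* By (1) and the two lemmas, every episode satisfies
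$$
E[Q]\le\frac{E[G]+E[D]}{8\Gamma}+\frac{E[G]}4\le\frac38E[G]+\frac{E[D]}{8\Gamma}.\tag{3}
$$
Let $\mathbf G=E\sum_{t,u}g_u^t$ and $\mathbf Q=E\sum_{t,u}q_u^t$, with sums over the whole execution. Both are finite. Indeed, the chain is finite, and from every configuration a sequence of single moves reaches an equilibrium with positive probability.

Each unstable node is counted in at most $\Delta$ of the numbers $d_u^t$, so $p\sum_u d_u^t\le\Gamma\sum_u g_u^t$. Summing (3) over all episodes of all nodes gives $\mathbf Q\le\frac38\mathbf G+\frac18\mathbf G=\frac12\mathbf G$. Summing (2) over time gives $p(\mathbf G-\mathbf Q)\le m_0$. Hence $\mathbf G\le2m_0/p$. Since $\sum_u g_u^t\ge1$ at every step before convergence, the theorem follows. ∎

**Deleting activations.** To prove the lemmas, we may assume that the episode starts at time $0$ and that $u$ is white. The episode is determined by the *pattern* $\omega\subseteq V\times\{0,\dots,\tau-1\}$ of activations. Call $\omega$ *clean* if $u$ is never active in it and each neighbor of $u$ is active at most once. Then
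$$
\Pr[\omega\text{ is not clean}]\le p\tau+\Delta(p\tau)^2\le\frac{2\Gamma^2\tau^2}{\Delta}\le\frac1{\Gamma\tau}\le\frac14.\tag{4}
$$

Number the trials of the episode in order of time, breaking ties by a fixed order of the nodes. If $I$ is a set of indices of successes of $\omega$, let $\omega^I$ be the pattern with these activations deleted. Put $\rho=p/(1-p)$.

**Lemma 3.** *Fix a set $I$ of indices, and let $\omega$ range over the clean patterns in which every index in $I$ is a success. Then:*

1. *The map $\omega\mapsto\omega^I$ is injective, and $\Pr[\omega]=\rho^{|I|}\Pr[\omega^I]$.*
2. *If $r$ of the deleted activations occur before time $t\le\tau$, then $h_u(x^t(\omega^I))\ge h_u(x^t(\omega))+2r$.*
3. *The episode under $\omega^I$ is at least as long as under $\omega$, and $u$ stays white in both.*

*Proof.* We can recover $\omega$ from $\omega^I$ step by step. Once $\omega$ is known before time $t$, we know whether step $t$ belongs to the episode, and we know its trials and their indices. We then restore those whose index is in $I$. The formula for the probabilities is immediate.

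A node whose activation is deleted is a neighbor of $u$ that is black at its only activation in $\omega$. It is therefore black at time $0$, and it stays black throughout under $\omega^I$. All other nodes have the same activations in both patterns. By monotonicity and induction, $x^t(\omega)\subseteq x^t(\omega^I)$ for all $t\le\tau$. The $r$ nodes in the second claim are distinct, and at time $t$ they are white under $\omega$ and black under $\omega^I$. This proves the second claim.

Both patterns are clean, so $u$ stays white. During the episode of a clean pattern, the number of successes before time $t$ equals the number of neighbors of $u$ that are black at time $0$ and white at time $t$. By the inclusion above, this number is no larger under $\omega^I$ than under $\omega$. The third claim follows. ∎

*Proof (of Lemma 1).* Suppose that $E[D]<M/4$. The episode has $D/p$ trials, and its expected number of successes is $E[D]$. Let $\mathcal E$ be the set of clean patterns with fewer than $M$ successes and fewer than $M/p$ trials. Two applications of Markov's inequality, together with (4), give $\Pr[\mathcal E]\ge1/4$.

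For $\omega\in\mathcal E$ the episode lasts $\tau$ steps. Let $I\subseteq\{1,\dots,\lfloor M/p\rfloor\}$ be the set of all its successes. Under $\omega$, the value $h_u$ decreases only through successes, by $2$ for each. Lemma 3 thus gives $h_u(x^t(\omega^I))\ge h_u(x^0)\ge1$ for all $t<\tau$, and $G(\omega^I)\ge\tau$. Grouping the patterns of $\mathcal E$ by $I$ and using injectivity, we obtain
$$
\frac\tau4\le\sum_I\rho^{|I|}E[G]\le(1-p)^{-M/p}E[G]\le e^{2M}E[G].
$$
Since $e^{2M}\le\Delta^{1/5}$, we conclude that $E[G]\ge\Delta^{1/20}/4\ge M/4$. ∎

*Proof (of Lemma 2).* The trials of a step, and whether the step belongs to the episode, are determined before its activations are drawn. We may therefore regard the outcomes of the trials as an initial segment of an infinite sequence of independent coins with success probability $p$.

Let $\mathcal B$ be the event that the first $\ell$ coins contain fewer than $\ell_0=\lceil(1-1/R)p\ell\rceil$ successes. Then $\Pr[\mathcal B]\le e^{-p\ell/(2R^2)}\le1/\ln\Delta$. Let $\nu$ be the number of coins after the first $\ell$ needed to see $M$ further successes. It has mean $M/p$ and is independent of $\mathcal B$. The episode has at most $\ell+\nu+\Delta$ trials, and $Q\le D$. Hence
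$$
E[Q\,\mathbf 1_{\mathcal B}]\le\frac{p\ell+M+\Gamma}{\ln\Delta}\le1 .
$$
We always have $Q\le\Gamma\tau$, so by (4) the patterns that are not clean also contribute at most $1$ to $E[Q]$.

Call a step of the episode *late* if the earlier steps of the episode contain at least $\ell$ trials. The steps that are not late contribute at most $p\ell+\Gamma$ to $Q$. The late steps contribute at most $\Gamma Y$, where $Y$ is the number of late steps at which $u$ is unstable. Let $\mathcal A$ be the set of clean patterns with at least $\ell$ trials and at least $\ell_0$ successes among the first $\ell$. If $\omega$ is clean, $\mathcal B$ fails and $Y>0$, then $\omega\in\mathcal A$. Therefore
$$
E[Q]\le2+p\ell+\Gamma+\Gamma E[Y\mathbf 1_{\mathcal A}]\le2p\ell+\Gamma E[Y\mathbf 1_{\mathcal A}].\tag{5}
$$

For $\omega\in\mathcal A$, choose any set $I$ of $R$ successes among the first $\ell$ trials. They all precede every late step, so Lemma 3 gives $G(\omega^I)\ge2R\,Y(\omega)$. Each $\omega\in\mathcal A$ admits at least $\binom{\ell_0}R$ choices, and there are $\binom\ell R$ possible sets $I$. Summing over the pairs $(\omega,I)$ and using injectivity yields
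$$
2R\binom{\ell_0}R E[Y\mathbf 1_{\mathcal A}]\le\binom\ell R\rho^R\,E[G].
$$
By (1) we have $\ell_0-R\ge(1-2/R)p\ell$. Together with $p\le1/R$, this gives
$$
\binom\ell R\rho^R\Big/\binom{\ell_0}R\le\Big(\frac{p\ell}{(1-p)(\ell_0-R)}\Big)^R\le\Big(1-\frac3R\Big)^{-R}\le64 .
$$
Thus $\Gamma E[Y\mathbf 1_{\mathcal A}]\le32\,\Gamma E[G]/R\le E[G]/4$, and (5) proves the lemma. ∎

## 4 An Exponential Lower Bound when the Degree is Bounded

We now show that a logarithmic factor above $1/\Delta$ is already too much.

**Theorem 2.** *For every $K\ge1$ there is $C_K$ such that the following holds. If $\Delta\ge2$ and $0<a\le b<1$ satisfy*
$$
1-b\ge e^{-Ka}\qquad\text{and}\qquad a\ge C_K\frac{\ln\Delta}{\Delta},
$$
*then $[a,b]$ is slow at degree $\Delta$.*

The first hypothesis implies $b\le Ka$. Conversely, when $b\le3/4$ it holds with $K=2b/a$, because $1-b\ge e^{-2b}$ in that range. Probabilities close to $1$ are handled by a sparse version of the bipartite example of [10] (see Appendix A.3).

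**Proposition 1.** *For every $a\in(1/2,1]$, the interval $[a,1]$ is slow at every sufficiently large degree.*

Using Theorem 2 with $K=2$ for $p\le3/4$, and Proposition 1 with $a=3/4$ for larger $p$, we obtain the following.

**Corollary 1.** *There is an absolute constant $C$ such that, for all sufficiently large $\Delta$ and every $p\in[C\ln\Delta/\Delta,\,1]$, there are arbitrarily large $\Delta$-regular networks and starting configurations from which the $p$-dynamics needs more than $e^{n/\Delta^7}$ steps with probability at least $1-e^{-n/\Delta^7}$.*

Since the networks are regular, this also applies to the fully local rule of [10], which uses $p_u^t=q/\deg(u)$. Its constant $q$ cannot be raised to $C\ln\Delta$.

**Proof Idea.** Arrange large groups of nodes in two parallel rings.

```
... --- A(i-1) --- A(i) --- A(i+1) --- ...     white at rest
          ||        ||        ||
... --- B(i-1) --- B(i) --- B(i+1) --- ...     black at rest
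```

Call a node *excited* if it does not have the rest color of its group. An excited node encourages excitation in its own ring and discourages it in the other ring.

Suppose that $A_i$ and $B_i$ become unstable at the same time. In one step, a fraction of order $a$ of each group becomes excited. This is enough to make $A_{i+1}$ and $B_{i+1}$ unstable. Meanwhile the heavier link between $A_i$ and $B_i$ stops further excitation in layer $i$. That layer slowly returns to rest, and it is ready again when the pulse comes around.

Since the signal has density of order $a$, all but a fraction of order $a$ of the nodes must read it correctly. Degree $O(a^{-1}\ln(e/a))$ is enough for this.

**Two tools.** The first lemma provides the links between groups, and the second lets us set thresholds. Both are proved in the appendix.

**Lemma 4 (samplers).** *Let $\varepsilon,\eta\in(0,1/2]$. Let $N\ge k\ge12\eta^{-2}\varepsilon^{-1}\ln(e/\varepsilon)$ be integers such that $\varepsilon N$ is an integer. There is a bipartite graph, called a $k$-sampler, with $N$ nodes on each side and maximum degree at most $2k$, such that for every real $\mu\ge\varepsilon$ and every set $X$ contained in either side:*

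- *if $|X|\le\mu N$, at most $\varepsilon N$ nodes of the other side have more than $(1+\eta)k\mu$ neighbors in $X$;*
- *if $|X|\ge\mu N$, at most $2\varepsilon N$ nodes of the other side have fewer than $(1-\eta)k\mu$ neighbors in $X$.*

**Lemma 5 (padding).** *Let $\Delta\ge2$, let $H$ be a graph, and let $\beta_u$ be integers with $\deg_H(u)+|\beta_u|<\Delta$ for every node $u$ of $H$. Then $H$ is an induced subgraph of a $\Delta$-regular network with at most $2\Delta^2|V(H)|$ nodes. The added nodes can be colored so that, in every execution, the added neighbors of each $u\in V(H)$ never switch and contribute $\beta_u$ or $\beta_u+1$ to $h_u$.*

**Parameters.** Until the end of this section, implicit constants depend only on $K$. Define
$$
\underline\mu_j=\frac a2\,e^{-2Kaj},\qquad\overline\mu_j=2Ka\Big(1-\frac a2\Big)^j .
$$
These will bound the fraction of excited nodes in a group $j$ steps after the pulse has passed. Both sequences decrease, and $\overline\mu_j\ge4\underline\mu_j$. Next set
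$$
J=\Big\lceil\frac2a\ln(100K)\Big\rceil,\qquad W=\Big\lceil\frac{12Ka}{\underline\mu_J}\Big\rceil,\qquad L=J+2+\Big\lceil\frac2a\ln W\Big\rceil,
$$
$$
\lambda=\underline\mu_L,\qquad\varepsilon=\frac1{\lceil16K/\lambda\rceil},\qquad k=\Big\lceil\frac{48}\varepsilon\ln\frac e\varepsilon\Big\rceil,\qquad\theta=\Big\lfloor\frac{ka}{10}\Big\rfloor .
$$
Reading the definitions in order shows that $aJ$, $W$ and $aL$ are $O(1)$, that $\lambda$ and $\varepsilon$ are $\Theta(a)$, and that $k=O(a^{-1}\ln(e/a))$. They also give
$$
\overline\mu_J\le\frac a{50},\qquad W\underline\mu_J\ge12Ka,\qquad W\overline\mu_{L-1}\le\frac a{50}.\tag{6}
$$
For $j\le L$, both $\underline\mu_j$ and $\overline\mu_j$ are at least $\lambda\ge\varepsilon$. Finally $\varepsilon\le a/32$, so $ka\ge1536$, and therefore $ka/16\le\theta-1$ and $\theta+1\le ka/8$.

**The network.** Let $N$ be a large multiple of $1/\varepsilon$. The graph $H$ has groups $A_i$ and $B_i$ of $N$ nodes each, for $i\in\mathbb Z_L$. Using Lemma 4 with $\eta=1/2$, join $A_i$ to $A_{i+1}$ and $B_i$ to $B_{i+1}$ by $k$-samplers, and join $A_i$ to $B_i$ by a $Wk$-sampler. The rest color is white in every $A_i$ and black in every $B_i$.

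For a node $u$ of $H$, let $s_u$ be its number of excited neighbors in its own ring, and let $f_u$ be that number in the other ring. Let $h_u^0$ be the value of $h_u$ in $H$ when all nodes are at rest. Apply Lemma 5 with
$$
\beta_u=-h_u^0-2\theta\quad(u\in A_i),\qquad\beta_u=-h_u^0+2\theta\quad(u\in B_i).
$$
This is allowed when $C_K$ is large, because $\deg_H(u)+|\beta_u|=O(a^{-1}\ln(e/a))=O(\Delta/C_K)$.

In the padded network, $h_u$ is within $1$ of $2(s_u-f_u-\theta)$ for $u\in A_i$. The same holds for $-h_u$ when $u\in B_i$. Consequently, the response of $u$ is
$$
\text{excited if } s_u-f_u\ge\frac{ka}8,\qquad\text{rest if } s_u-f_u\le\frac{ka}{16}.\tag{7}
$$

**The pulse.** At time $t$, the *age* of $A_i$ and $B_i$ is $(t-i)\bmod L\in\{0,\dots,L-1\}$. The *density* of a group is its fraction of excited nodes. Consider the event

> $\mathrm{PULSE}(t)$: at time $t$, for every $j$, both groups of age $j$ have density in $[\underline\mu_j,\overline\mu_j]$.

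We start with $\lceil\underline\mu_jN\rceil$ excited nodes in each group of age $j$. Then $\mathrm{PULSE}(0)$ holds, since $\underline\mu_jN\ge1$.

**Lemma 6.** *Assume $\mathrm{PULSE}(t)$. In each group, with at most $4\varepsilon N$ exceptions, the response of the nodes is excited if the age is $L-1$, and rest otherwise. In particular, $x^t$ is not an equilibrium.*

*Proof.* Let the group have age $j$. The adjacent groups in its ring have ages $j\pm1$ modulo $L$, and its partner in the other ring has age $j$. We apply Lemma 4 and (6) in three cases.

- If $j\le J$, all but $4\varepsilon N$ nodes satisfy $s_u\le3k\overline\mu_0=6Kak$ and $f_u\ge\frac12Wk\underline\mu_J\ge6Kak$.
- If $J<j\le L-2$, both adjacent groups have age at least $J$. All but $2\varepsilon N$ nodes satisfy $s_u\le3k\overline\mu_J<ka/16$.
- If $j=L-1$, one adjacent group has age $0$. All but $3\varepsilon N$ nodes satisfy $s_u\ge\frac12k\underline\mu_0=ka/4$ and $f_u\le\frac32Wk\overline\mu_{L-1}<ka/8$.

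In each case (7) gives the stated response. A group of age $L-1$ has density at most $a/50<1-4\varepsilon$, so it contains an unstable node. ∎

**Lemma 7.** *Under every $[a,b]$-schedule, and given any history for which $\mathrm{PULSE}(t)$ holds, $\mathrm{PULSE}(t+1)$ fails with probability at most $4L\exp(-a^2\lambda^2N/8)$.*

*Proof.* Condition also on the chosen probabilities $p_u^t$, so that the new colors are independent. Consider a group of age $j$, and let $\mu'$ be its expected density after the step.

Suppose that $j\le L-2$. Each excited node stays excited with probability at least $1-b$. Hence
$$
\mu'\ge e^{-Ka}\underline\mu_j=e^{Ka}\underline\mu_{j+1}\ge\underline\mu_{j+1}+a\lambda .
$$
If the response of a node is rest, it is excited after the step with probability at most $1-a$ when it was excited, and $0$ when it was not. For an exceptional node, these two bounds increase by at most $b$. Since $4\varepsilon b\le a\lambda/4$,
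$$
\mu'\le(1-a)\overline\mu_j+4\varepsilon b=\overline\mu_{j+1}-\frac a2\overline\mu_j+4\varepsilon b\le\overline\mu_{j+1}-\frac{a\lambda}4 .
$$

Suppose now that $j=L-1$. The new age is $0$, and
$$
\underline\mu_0+\frac a4\le a(1-4\varepsilon)\le\mu'\le\frac a{50}+b\le\overline\mu_0-\frac a4 .
$$

In all cases $\mu'$ lies in the required interval, at distance at least $a\lambda/4$ from both ends. Hoeffding's bound and a union bound over the $2L$ groups complete the proof. ∎

*Proof (of Theorem 2).* The network has $n\le4\Delta^2LN$ nodes. Thus $a^2\lambda^2N/8=\Omega(a^5n/\Delta^2)$, which is at least $3n/\Delta^7$ when $C_K$ is large. For large $N$, the failure probability in Lemma 7 is therefore at most $e^{-2n/\Delta^7}$. With probability at least $1-e^{-n/\Delta^7}$, the event $\mathrm{PULSE}(t)$ holds for all $t\le e^{n/\Delta^7}$. By Lemma 6, none of these configurations is an equilibrium. ∎

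## 5 General Ranges of Probabilities

Theorem 2 and Proposition 1 rule out every fixed interval $[a,b]\subseteq(0,1]$, except those with $a\le1/2$ and $b=1$. We show that all the remaining intervals allow fast convergence.

**Theorem 3.** *For every $a\in(0,1/2]$ there is a deterministic schedule with values in $\{a,1\}$ whose expected convergence time is $O(n^2m)$, on every network and from every configuration. In this schedule $p_u^t$ depends only on $t$, $n$, $m$ and the current color of $u$.*

**Corollary 2.** *Fix $0<a\le b\le1$. Some $[a,b]$-schedule has polynomial expected convergence time on all networks, from all configurations, if and only if $a\le1/2$ and $b=1$. Every other such interval is slow at all sufficiently large degrees.*

*Proof.* If $b<1$, choose $K\ge1$ with $1-b\ge e^{-Ka}$ and apply Theorem 2. If $b=1$, apply Proposition 1 or Theorem 3 according to the value of $a$. ∎

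**The schedule.** A step is *synchronous* if all nodes are active, so that it applies $F$. Call $x$ *periodic* if $F^2(x)=x$. We use the following classical fact, whose proof is recalled in Appendix A.4.

**Lemma 8 ([6,7]).** *For every configuration $x$, the configuration $F^{2m}(x)$ is periodic.*

Let $\Phi=F^{2m+1}$. This map preserves inclusion, takes only periodic values, and agrees with $F$ on periodic configurations. We use two kinds of rounds.

- A *black round* begins with one step in which white nodes are active with probability $1$ and black nodes with probability $a$. It ends with $2m+1$ synchronous steps.
- A *white round* begins with one synchronous step. Next comes one step in which black nodes are active with probability $1$ and white nodes with probability $a$. It ends with $2m+1$ synchronous steps.

Let $r=n(n+1)$. A *phase* consists of $r-1$ black rounds followed by one white round. The schedule performs $2m$ synchronous steps and then repeats phases. Every round thus starts from a periodic configuration.

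The key observation is that an oscillation which is likely to withstand a black round is likely to be ended by a white round.

**Lemma 9.** *Let $x$ be periodic. A black round from $x$ ends in a superset of $x$. The probability that it ends in $x$ itself is at most the probability that a white round from $x$ ends in an equilibrium.*

*Proof.* Put $y=F(x)$, so that $\Phi(x)=y$ and $\Phi(y)=x$. Since $a\le1/2$, we can draw *disjoint* random sets $Z$ and $Z'$, each of which contains every node independently with probability $a$. The outcomes of the black and the white round are distributed as $\Phi(w^+)$ and $\Phi(w^-)$ respectively, where
$$
w^+=y\cup(x\setminus Z),\qquad w^-=x\cap(y\cup Z').
$$
From $w^+\supseteq y$ we get $\Phi(w^+)\supseteq x$, which is the first claim.

Disjointness gives $x\cap y\subseteq w^-\subseteq x\cap w^+$. Suppose that $\Phi(w^+)=x$, and let $z=\Phi(w^-)$. Then
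$$
z\subseteq\Phi(x)\cap\Phi(w^+)=y\cap x\subseteq w^- .
$$
As $z$ is periodic, $F(z)=\Phi(z)\subseteq\Phi(w^-)=z$. Applying $F$ once more gives $z=F^2(z)\subseteq F(z)$. Hence $F(z)=z$, and $z$ is an equilibrium. ∎

*Proof (of Theorem 3).* Let $x_0$ be the configuration at the start of a phase, and let $x_0,x_1,\dots$ be the Markov chain obtained by applying only black rounds. By Lemma 9 this chain changes state at most $n$ times, and the phase ends in an equilibrium with probability at least $\Pr[x_r=x_{r-1}]$.

Fix $i\le n$. Condition on the chain making at least $i$ changes, and on the sequence of states it visits up to the $i$-th change. The waiting times $T_1,\dots,T_i$ for these changes are then independent geometric variables on $\{1,2,\dots\}$. Each satisfies $s\Pr[T_j=s]\le1$ for all $s$, because its mass function is non-increasing. Let $T=T_1+\dots+T_i$. Conditioning the $j$-th term below on all waiting times other than $T_j$ gives
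$$
r\Pr[T=r]=\sum_{j=1}^iE[T_j\mathbf 1_{T=r}]\le i .
$$
It follows that $\Pr[x_r\ne x_{r-1}]\le\sum_{i\le n}i/r=1/2$.

Every phase therefore ends in an equilibrium with probability at least $1/2$, whatever happened before. A phase has $O(n^2m)$ steps when $m\ge1$, and the case $m=0$ is trivial. ∎

## 6 Conclusion

For the symmetric coordination game, our results show how far the condition $p<1/\Delta$ of [10] can be relaxed.

- With one fixed probability and large $\Delta$, it can be relaxed by a factor $(\ln\Delta)^{1/3-o(1)}$, but not by a factor $C\ln\Delta$.
- With probabilities chosen freely from a fixed interval $[a,b]\subseteq(0,1]$, polynomial time for all degrees is possible exactly when the interval contains both $1/2$ and $1$.

The main remaining question is the order of $\Delta\,p^*(\Delta)$ between these two powers of $\ln\Delta$. A second question concerns Theorem 3, whose schedule treats the two colors differently. We do not know whether a schedule bounded away from zero can be fast on all networks if, at each step, it must give all nodes the same probability.

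## A Postponed Proofs

### A.1 Proof of Lemma 4

Include each of the $N^2$ possible edges independently with probability $k/N$. Consider sets $X$ and $Y$ on opposite sides, of sizes $s,r\ge\varepsilon N$. Note that $sr/N\ge\varepsilon(s+r)/2$. The number of edges between $X$ and $Y$ lies outside $(1\pm\eta)ksr/N$ with probability at most
$$
2\exp\Big(-\frac{\eta^2ksr}{3N}\Big)\le2(\varepsilon/e)^{2(s+r)} .
$$
There are $\binom Ns\binom Nr\le(e/\varepsilon)^{s+r}$ such pairs. So the probability that some pair has an edge count outside its range is at most $2\sum_{s,r\ge1}(\varepsilon/e)^{s+r}<1/2$.

The expected number of edges with an endpoint of degree above $2k$ is at most $2kNe^{-k/3}$. This is at most $\varepsilon N/4$, since $k\varepsilon\ge48$ and $k^2e^{-k/3}<5$. By Markov's inequality, we can fix a graph with at most $\varepsilon N$ such edges in which all the edge counts above are within range.

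In this graph, let $|X|\ge\varepsilon N$. Fewer than $\varepsilon N$ nodes have more than $(1+\eta)k|X|/N$ neighbors in $X$, since otherwise they would form a set $Y$ whose edge count is out of range. Likewise, fewer than $\varepsilon N$ nodes of the other side have fewer than $(1-\eta)k|X|/N$ neighbors in $X$. For the upper estimate, a smaller set $X$ can first be enlarged to size $\varepsilon N\le\mu N$.

Finally, delete all edges with an endpoint of degree above $2k$. This preserves the upper estimate, and it adds at most $\varepsilon N$ exceptions to the lower one. ∎

### A.2 Proof of Lemma 5

Let $r_u=\Delta-\deg_H(u)$, and choose $\beta'_u\in\{\beta_u,\beta_u+1\}$ with the same parity as $r_u$. Then $|\beta'_u|\le r_u$. Take $\Delta$ disjoint copies of $H$, one of which is $H$ itself, and color the other copies arbitrarily.

For each node $u$ of $H$, add $r_u$ cliques of size $\Delta$. Color $(r_u+\beta'_u)/2$ of them black and the others white. Join each of these cliques to the $\Delta$ copies of $u$ by a perfect matching.

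The resulting network is $\Delta$-regular and has at most $(\Delta+\Delta^2)|V(H)|$ nodes. While a clique is monochromatic, each of its nodes has $\Delta-1\ge1$ neighbors of its own color and only one other neighbor. Hence no clique node ever switches, and the cliques contribute exactly $\beta'_u$ to $h_u$. ∎

### A.3 Proof of Proposition 1

Put $\eta=(a-\frac12)/4$, $\varepsilon=1/\lceil2/\eta\rceil$ and $k=\lceil12\eta^{-2}\varepsilon^{-1}\ln(e/\varepsilon)\rceil$. Let $\Delta>2k$, and let $N$ be a large multiple of $1/\varepsilon$. Take a $k$-sampler and pad it by Lemma 5 with all $\beta_u=0$.

Call a configuration *split* if at least $(\frac12+\eta)N$ nodes on one side of the sampler are black and at least as many on the other side are white. We start from a split configuration.

In a split configuration, Lemma 4 shows that all but $3\varepsilon N$ nodes on each side see the majority color of the other side lead, among their neighbors in the sampler, by at least
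$$
(1-\eta)k(\tfrac12+\eta)-(1+\eta)k(\tfrac12-\eta)=\eta k>1 .
$$
The padding changes this lead by at most $1$, so that color is their response. Since $3\varepsilon<1/2$, a split configuration is not an equilibrium.

After one step of any $[a,1]$-schedule, the expected fraction of each side that has the previous majority color of the other side is at least $a(1-3\varepsilon)\ge\frac12+2\eta$. By Hoeffding's bound, the new configuration is split except with probability $4e^{-2\eta^2N}$. Since $n\le4\Delta^2N$ and $\Delta>4/\eta^2$, this probability is at most $e^{-2n/\Delta^7}$ for large $N$. A union bound over the first $\lfloor e^{n/\Delta^7}\rfloor$ steps completes the proof. ∎

### A.4 Proof of Lemma 8

This is the energy argument of [7]. Write $F^t(x)$ as a vector $\sigma^t\in\{-1,+1\}^V$, with $+1$ for black. Let $\Lambda$ be twice the adjacency matrix plus the identity. The entries of $\Lambda\sigma^t$ are odd, and $\sigma^{t+1}$ is the vector of their signs. Hence
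$$
\Psi_t=\langle\sigma^{t+1},\Lambda\sigma^t\rangle=\|\Lambda\sigma^t\|_1\in[n,\,n+4m].
$$
Since $\Lambda$ is symmetric, $\Psi_{t+1}-\Psi_t=\langle\sigma^{t+2}-\sigma^t,\Lambda\sigma^{t+1}\rangle$. This is at least $2$ unless $\sigma^{t+2}=\sigma^t$. So $\sigma^{t+2}=\sigma^t$ for some $t\le2m$, and then for all later $t$ as well. ∎
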